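# Only the n/k Smallest Gaps Matter: Near-Optimal Top-k Identification in Monotone Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identification of the best $k$ of $n$ arms when each play of a $k$-subset reveals one noisy value of an unknown monotone set function. Wagde and Saha solve this problem with $O(\sum_{i=1}^n\Delta_i^{-2}(\log(n/\delta)+\log\log\Delta_i^{-1}))$ samples, where $\Delta_i$ is the gap of arm $i$ in a uniformly random context. For $k\le n/2$ (the other case is symmetric), we show that the sum can be restricted to the $\lceil n/k\rceil$ smallest gaps and that $\log n$ can be replaced by $\log k$. The price is an additive, gap-free term $n\,\mathrm{polylog}(k)\log(1/\delta)$, which disappears for reward functions with values in $[0,1]$. Our guarantee is never of larger order than the earlier one, and it saves a factor of order $k$ when the gaps are small and comparable. We also prove that the restricted sum is necessary for every gap profile. The main tool is a multilevel estimator that uses monotonicity to share each observation among many arms.

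## 1. Introduction

**Problem Motivation** In a combinatorial bandit with full-bandit feedback, a learner plays $k$ of $n$ arms and sees a single aggregate reward. Wagde and Saha [18] introduced `MonCMAB`, in which the learner knows only that exchanging an arm for a better one improves the expected reward. The task is to find the top $k$ arms with confidence $1-\delta$.

**Limitations of Pairwise Reductions** The SEEKS-IC algorithm of [18] compares two arms by adding each of them to the same random set of $k-1$ others. Each play involves $k$ arms but is used to evaluate only one. When all gaps equal $\Delta$, this costs order $n\Delta^{-2}$ samples. We ask whether monotonicity allows an observation to be shared among the arms that produced it.

**Applications** The question matters whenever only a group can be evaluated, as with a slate of recommendations or a combination of treatments. Sharing observations lets a larger group reduce the number of experiments.

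**Related Work** Table 1 in Appendix A summarizes the relevant bounds.

The closest work is [18], which adapts the pairwise selection algorithm of Ren et al. [16]. We know of no better published bound for this model in terms of its gaps. Cohen et al. [7] use the same ordering assumption for duels between teams, and they also reduce to [16].

For ordinary bandits, Chen et al. [6] obtain $\log k$ in place of $\log n$. Recent work gives finer bounds for $k=1$ [2, 20] and studies top-$k$ identification from pairwise comparisons [10]. These methods learn about one or two arms per sample, so using them in the reduction does not remove the cost $n\Delta^{-2}$.

Observations have been shared under stronger assumptions. CSAR [15] uses Hadamard designs for linear rewards. Best-of-K bandits [17] treat the maximum of independent Bernoulli arms, and DART [1] treats bi-Lipschitz rewards. The last two credit a reward to the arms in the played set, as does the sample-reuse estimator for Banzhaf values [19]. We borrow this idea. The bandit algorithms also fill their sets with undecided arms. Under monotonicity alone this can make the gaps vanish, which our lower bound exploits.

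**Our Contributions**

- We give an algorithm whose gap-dependent cost involves only the $\lceil n/k\rceil$ smallest gaps, with $\log k$ in place of $\log n$ (Theorem 3).
- We construct an estimator that shares observations without requiring a bounded range for the reward function (Theorem 2).
- We prove a matching lower bound on the gap dependence for every gap profile. We also show that the factor $\log k$ and a nearly linear additive term cannot be avoided in general (Theorem 4).

## 2. Problem Formulation

A play of $S\subseteq[n]$ with $|S|=k$ returns an independent reward $r(S)$ from a fixed distribution with mean $F(S)$. We write $R+i$ for $R\cup\{i\}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Assumption 1 (Monotonicity)** *There is an unknown ordering $a_1,\dots,a_n$ of the arms such that $F(R+a_i)\ge F(R+a_j)$ whenever $i<j$, $|R|=k-1$ and $a_i,a_j\notin R$.*

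**Assumption 2 (Noise)** *For every $S$, the noise $r(S)-F(S)$ is $1$-sub-Gaussian.*

**Assumption 3 (Scale of a swap)** *For $i\ne j$ and a uniform $(k-1)$-subset $R$ of $[n]\setminus\{i,j\}$, we have $\mathbb P(|F(R+i)-F(R+j)|>y)\le2e^{-y^2/2}$ for all $y\ge0$.*

Assumption 1 relaxes the strict inequality in [18]. Assumption 3 holds whenever a swap changes $F$ by at most $1$. This covers every $F$ with values in $[0,1]$, as well as sums and order statistics of arm values in $[0,1]$.

With $R$ as in Assumption 3, the relative strengths and gaps of [18] are

$$\Delta(i,j)=\mathbb E[F(R+i)-F(R+j)],\qquad \Delta_i=\max\{\Delta(i,a_{k+1}),\Delta(a_k,i)\},$$

with $\Delta(i,i)=0$. We assume $\Delta(a_k,a_{k+1})>0$, which is automatic under strict monotonicity. The sorted gaps are $\Delta_{(1)}\le\dots\le\Delta_{(n)}$. Integrating the tail bound in Assumption 3 gives $|\Delta(i,j)|\le3$.

**Remark 1** Assumption 3 is not listed in [18], but a condition of this kind is used there. Their Theorem 4 treats $r(R+i)-r(R+j)$, with $R$ random, as sub-Gaussian of constant scale. For gaps of order at most one, this implies Assumption 3 after a constant rescaling. Some such condition is necessary. For arm values $\mu_i$ with top set $S^*$, the function

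$$F(S)=\tfrac1{10}\tbinom{n-2}{k-1}\mathbf 1\{S=S^*\}+\xi\sum_{i\in S}\mu_i$$

has all gaps at least $1/10$. Yet as $\xi\downarrow0$, locating a random $S^*$ takes $\Omega(\binom nk)$ plays.

**Problem Objective:** Given $\delta\in(0,1)$, output $S^*=\{a_1,\dots,a_k\}$ with probability at least $1-\delta$. This set maximizes $F$.

**We assume $k\le n/2$ throughout.** Otherwise, apply our results to the function $T\mapsto F([n]\setminus T)$ on $(n-k)$-sets. It satisfies the assumptions with the reversed ordering and the same gaps.

## 3. Connecting Combinatorial Feedback to Simultaneous Score Estimation

### 3.1. Preliminaries

Define the *score* $\theta_i=\binom{n-2}{k-1}^{-1}\sum_{S\ni i}F(S)$. Sets containing both $i$ and $j$ cancel in $\theta_i-\theta_j$, so $\Delta(i,j)=\theta_i-\theta_j$. For a set $A$ of undecided arms we estimate the centered scores

$$\theta_i^A=\theta_i-\frac1{|A|}\sum_{j\in A}\theta_j=\frac1{|A|}\sum_{j\in A}\Delta(i,j).$$

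Call $A$ *$\epsilon$-narrow* if, after deleting at most $|A|/k^4$ arms, the remaining scores lie in an interval of length $16\epsilon$.

### 3.2. Bounding the Error of Pooled Estimates

Put $h=\lceil8\log_2(2k)\rceil$.

**Theorem 2 (Error Bounds for Pooled Estimates)** *Let $\epsilon,\gamma\in(0,1/2]$. Pooled-Estimate$(A,\epsilon,\gamma)$ (Algorithm 3) always uses*

$$O\Big(\Big(\frac{n}{k\epsilon^2}+nh^{14}\Big)\log\frac1\gamma\Big)$$

*plays. If $A$ is $\epsilon$-narrow, its output satisfies $\mathbb P(|\hat\theta_i-\theta_i^A|>\epsilon)\le\gamma$ for each $i\in A$. If $F$ is known to take values in $[0,1]$, the term $nh^{14}$ can be dropped.*

**Proof Sketch:** Crediting the reward of a random set to its members gives an unbiased estimate. The difficulty is that $F$ can have variance of order $k$, which would cancel the gain. We therefore clip rewards to a window around a baseline, and remove the resulting bias with corrections that resample fewer arms.

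Monotonicity makes these corrections rare. The effect of swapping two given arms has a fixed sign, so a small mean effect is also a small mean absolute effect. It follows that resampling $t$ arms of a narrow set moves the baseline with probability roughly at most $\sqrt t\,\epsilon$. This probability multiplies both the variance of a correction and its cost $n/t$. Each correction level thus costs about $(\sqrt t\,\epsilon)^2\cdot n/(t\epsilon^2)=n$ plays. The full proof is in Appendices A.2 to A.4.

## 4. Algorithm

We describe the components here and specify them in Appendix A.1.

Algorithm 1, "Paired-Estimate", estimates one centered score using the random-context comparison of [18].

Algorithm 2, "Chain-and-Sweep", reveals a random set gradually and maintains a baseline that moves only after a large change in the reward. It splits the reward into a coarse part, corrections and a tail. A sweep estimates the contribution of one part to all scores at once.

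Algorithm 3, "Pooled-Estimate", samples each part at its own rate, following the principle of multilevel Monte Carlo [9]. It takes a median of independent runs to raise the confidence.

Algorithm 4, "Pooled-Accept-Reject" (PAR), is our final algorithm. Like [4, 15], it accepts and rejects arms in phases. It pools observations only while more than $\lceil n/k\rceil$ arms are undecided. To avoid a union bound over all arms, it tolerates a small fraction of wrong estimates and rechecks a shrinking list of leaders, in the spirit of median elimination [8].

## 5. Theoretical Analysis

### 5.1. PAR Sample Complexity Analysis

Let $d=\lceil n/k\rceil$, and for $s\le n$ define

$$\mathcal C_s=\sum_{i=1}^{s}\Delta_{(i)}^{-2}\Big(\log\frac{2k}{\delta}+\log\log\big(e+\Delta_{(i)}^{-1}\big)\Big).$$

**Theorem 3 (Performance of PAR)** *Under Assumptions 1 to 3, with probability at least $1-\delta$, PAR returns $S^*$ after*

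$$O\Big(\min\Big\{\mathcal C_{d}+n\log^{16}(2k)\log\frac2\delta,\ \ \mathcal C_n\Big\}\Big)$$

*plays. If $F$ is known to take values in $[0,1]$, then $O(\mathcal C_d)$ plays suffice.*

PAR needs no knowledge of the gaps. Its running time is polynomial in $n$ and the number of plays. We have not optimized the exponent $16$. The proof is in Appendix A.5.

### 5.2. Lower Bounds

Call an instance *standard* if it is strictly monotone, swaps change $F$ by at most $1$, and the noise is standard Gaussian. An algorithm is *$\delta$-correct* if it errs with probability at most $\delta$ on every standard instance. It *needs* $N$ plays on an instance if it exceeds $N$ plays with probability greater than $1/4$.

**Theorem 4 (Lower Bounds)** *There is an absolute constant $c>0$ such that the following hold for $\delta\le1/20$.*

*(a) Let $1>z_1>\dots>z_n>0$ be arbitrary, put $g_i=\max\{z_i-z_{k+1},z_k-z_i\}$, and sort these as $g_{(1)}\le\dots\le g_{(n)}$. There is a standard instance with $g_i/2\le\Delta_i\le g_i$ for all $i$ on which every $\delta$-correct algorithm needs $c\sum_{i=1}^dg_{(i)}^{-2}\log(1/\delta)$ plays.*

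*(b) For $0<g\le1/3$, every $\delta$-correct algorithm needs $c\,(n/k)g^{-2}\log(k/\delta)$ plays on some standard instance with all gaps in $[g/2,3g]$.*

*(c) Every $\delta$-correct algorithm needs $cn/\log(2k)$ plays on some standard instance with all gaps at least $1/7$.*

The proof is in Appendix A.6.

**Remark 5** Write $H=\sum_{i\le d}\Delta_{(i)}^{-2}$.

- The quantity $\mathcal C_n$ is at most a constant times the bound of [18], so Theorem 3 is never of larger order.
- If all gaps are of order $\Delta$, the coefficient of $\Delta^{-2}$ falls from $n\log(n/\delta)$ to $(n/k)\log(k/\delta)$, ignoring iterated logarithms. This is optimal by part (b). For $k=n/2$ the saving is a factor of order $n$.
- Suppose $H\ge n\log^{16}(2k)$ and $1/\delta\ge20k\log(e+\Delta_{(1)}^{-1})$. Then PAR uses $O(H\log(1/\delta))$ plays. Part (a) matches this up to an absolute constant for every such gap profile.
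- The lower bounds concern the hardest reward function with given gaps. A particular $F$ may be easier.

## 6. Conclusion

In `MonCMAB`, observations can be shared among arms even though the aggregation rule is unknown. The optimal gap dependence is the sum of $\Delta_i^{-2}$ over the $\lceil n/k\rceil$ hardest arms.

**Future Work:** Our bounds leave open the exact logarithmic factors for uneven gap profiles at moderate confidence, and the power of $\log k$ in the additive term. It would also be useful to adapt to reward functions whose gaps are much larger in special contexts than in random ones.

## References

[1] M. Agarwal, V. Aggarwal, A. K. Umrawal, and C. Quinn. DART: Adaptive accept reject algorithm for non-linear combinatorial bandits. *AAAI*, 2021.

[2] P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[3] E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 21, 2012.

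[4] S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. *ICML*, 2013.

[5] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

[6] L. Chen, A. Gupta, and J. Li. Pure exploration of multi-armed bandit under matroid constraints. *COLT*, 2016.

[7] L. Cohen, U. Schmidt-Kraepelin, and Y. Mansour. Dueling bandits with team comparisons. *NeurIPS*, 2021.

[8] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[9] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[10] M. Goldberger and N. Rudi. Optimal top-$k$ identification from pairwise comparisons. arXiv:2607.08979, 2026.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

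[12] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

[13] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[14] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106, 1992.

[15] I. Rejwan and Y. Mansour. Top-$k$ combinatorial bandits with full-bandit feedback. *ALT*, 2020.

[16] W. Ren, J. Liu, and N. Shroff. The sample complexity of best-$k$ items selection from pairwise comparisons. *ICML*, 2020.

[17] M. Simchowitz, K. Jamieson, and B. Recht. Best-of-K bandits. *COLT*, 2016.

[18] A. A. Wagde and A. Saha. Efficient algorithms for combinatorial-bandits with monotonicity. *OPT Workshop on Optimization for Machine Learning*, 2025.

[19] J. T. Wang and R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.

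[20] J. Yao, J. Zhao, and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## Appendix A. Supplementary Material

| Result | General gaps | All gaps of order $\Delta$ |
|---|---|---|
| SEEKS-IC [18] | $\sum_{i\le n}\Delta_{(i)}^{-2}\log(n/\delta)$ | $n\Delta^{-2}\log(n/\delta)$ |
| PAR (Theorem 3) | $\sum_{i\le\lceil n/k\rceil}\Delta_{(i)}^{-2}\log(k/\delta)$ | $(n/k)\Delta^{-2}\log(k/\delta)$ |
| Lower bound (Theorem 4) | $\sum_{i\le\lceil n/k\rceil}\Delta_{(i)}^{-2}\log(1/\delta)$ | $(n/k)\Delta^{-2}\log(k/\delta)$ |

Table 1: Bounds for `MonCMAB`, omitting constants, iterated logarithms and the gap-free term of Theorem 3.

### A.1. Algorithms

Below, $C$ is a sufficiently large absolute constant, $\operatorname{clip}$ is the projection onto $[-h^2,h^2]$, and

$$m=|A|,\qquad \nu=h^2\epsilon+k^{-2},\qquad\beta=\frac{(n-k+1)(n-k)}{n(n-1)}\ge\frac14 .$$

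**Algorithm 1: Paired-Estimate$(i,A,\epsilon,\gamma)$**

1. Draw $j\in A$ uniformly. If $j=i$, record $0$. Otherwise draw a uniform $(k-1)$-subset $R$ of $[n]\setminus\{i,j\}$ and record $r(R+i)-r(R+j)$.
2. Return the average of $\lceil C\epsilon^{-2}\log(1/\gamma)\rceil$ independent records.

Each record has mean $\theta_i^A$ and is $O(1)$-sub-Gaussian by Assumptions 2 and 3. So for any $A$ and $\gamma\le1/2$, the error exceeds $\epsilon$ with probability at most $\gamma$.

**Algorithm 2: Chain-and-Sweep$(A)$**

1. Draw a uniform $(k-1)$-subset $R$ of $[n]$, and order $R\cap A$ uniformly at random. Put $J=|R\cap A|$ and $q=m-J$. If $q=0$, return the zero vector.
2. For $1\le t\le J+1$, let the *base* $B_t$ be $R$ with the last $t-1$ members of $R\cap A$ removed. Let the *pool* be $P_t=A\setminus B_t$, of size $q+t-1$. A *probe at level $t$* plays $B_t\cup T$, where $T$ is a fresh uniform $t$-subset of $P_t$.
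3. Let $t_0=J+1$, and let $t_1>\dots>t_L$ be the numbers among $1,2,4,\dots$ that are at most $J$. Then $t_L=1$ and $0\le L<h$. Make one probe at each level $t_\ell$, with reward $Y_\ell$.
4. Set $c_0=Y_0$. For $\ell\ge1$, set $c_\ell=Y_\ell$ if $|Y_\ell-c_{\ell-1}|>\ell h$, and call this a *move*. Otherwise set $c_\ell=c_{\ell-1}$.
5. Define
$$\begin{aligned}\psi_0(y)&=\operatorname{clip}(y-c_0),\\ \psi_\ell(y)&=\operatorname{clip}(y-c_\ell)-\operatorname{clip}(y-c_{\ell-1})\qquad(1\le\ell\le L),\\ \psi_*(y)&=y-c_L-\operatorname{clip}(y-c_L).\end{aligned}$$
6. To compute Sweep$(t,\psi)$, make $\lceil m/t\rceil$ fresh probes at level $t$. For a probe with subset $T$ and reward $Y$, form
$$Z_i=\mathbf 1\{i\in P_t\}\,\frac{q}{mt}\sum_{j\in P_t}\big(\mathbf 1\{i\in T\}-\mathbf 1\{j\in T\}\big)\psi(Y),\qquad i\in A.$$
Return the average of these vectors.

**Algorithm 3: Pooled-Estimate$(A,\epsilon,\gamma)$**

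One *run* performs the following independent trials, each with a fresh chain from Algorithm 2.

1. *Coarse trials.* Make $\lceil C(1+h^2\sqrt k\,\nu)/\epsilon^2\rceil$ trials that return Sweep$(t_0,\psi_0)$. These omit the unused probes $Y_1,\dots,Y_L$.
2. *Correction trials.* For each $t\in\{1,2,4,\dots\}$ with $t<k$, make $\lceil Ch^4\sqrt t\,\nu/\epsilon^2\rceil$ trials. A trial returns Sweep$(t,\psi_\ell)$ if $t=t_\ell$ for some $\ell\ge1$ at which a move occurs. Otherwise it returns zero without sweeping.
3. *Tail trials.* Make $\lceil C/(k\epsilon^2)\rceil$ trials that return Sweep$(1,\psi_*)$.

The run averages the trials within each group, with one correction group for each $t$. It adds these averages and divides by $\beta$. It is aborted, with output zero, if it would exceed $C'(n/(k\epsilon^2)+nh^{14})$ plays, where $C'$ is a large constant chosen after $C$. The algorithm returns the coordinatewise median of $\lceil8\log(1/\gamma)\rceil$ independent runs.

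**Algorithm 4: Pooled-Accept-Reject$(n,k,\delta)$**

Start with $A=[n]$ and $k'=k$. For phases $\tau=1,2,\dots$, while $0<k'<|A|$:

1. Set $\epsilon=\epsilon_\tau=2^{-\tau}$, $\gamma=\gamma_\tau=\delta/(120k^5\tau^2)$ and $m=|A|$.
2. If $m>d$ and the play limit of Pooled-Estimate$(A,\epsilon,\gamma)$ is below that of $m$ calls to Paired-Estimate, use it to obtain $(\hat\theta_i)_{i\in A}$. Otherwise call Paired-Estimate$(i,A,\epsilon,\gamma)$ for each $i\in A$.
3. For $j=0,1,\dots$, while $b_j:=m/(k2^j)\ge k$, take the $\min\{m,\lfloor2b_j\rfloor\}$ arms with the largest current estimates. For each such arm $i$, replace $\hat\theta_i$ by the minimum of $\hat\theta_i$ and a fresh Paired-Estimate$(i,A,\epsilon,\gamma2^{-j})$.
4. Let $\hat x$ and $\hat y$ be the $k'$-th and $(k'+1)$-th largest estimates. Accept all $i$ with $\hat\theta_i>\hat y+2\epsilon$, and reject all $i$ with $\hat\theta_i<\hat x-2\epsilon$. Remove these arms from $A$, and decrease $k'$ by the number accepted.

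Return the accepted arms, together with $A$ if $k'=|A|$.

### A.2. Basic Estimates

In Appendices A.2 to A.4, $R$, $J$ and $q$ are as in Algorithm 2. Put $D_{ij}=F(R+i)-F(R+j)$ if $i,j\notin R$, and $D_{ij}=0$ otherwise. For $i\ne j$ we have $\mathbb P(i,j\notin R)=\beta$. By Assumption 1, $D_{ij}$ has a fixed sign. Hence

$$\mathbb ED_{ij}=\beta(\theta_i-\theta_j),\qquad\mathbb E|D_{ij}|\le|\theta_i-\theta_j|,\qquad\mathbb P(|D_{ij}|>y)\le2e^{-y^2/2}.\tag{1}$$

Let $\rho=m/q$ if $q\ge1$, and $\rho=0$ otherwise. The variable $J$ is hypergeometric with mean at most $m/2$. Hoeffding's inequality for sampling without replacement [11] gives $\mathbb P(J\ge3m/4)\le e^{-m/8}$. Therefore

$$\mathbb E\rho^8\le4^8+m^8e^{-m/8}\lesssim1.\tag{2}$$

The identity $\binom mj/(j+1)=\binom{m+1}{j+1}/(m+1)$ and Vandermonde's identity give

$$\mathbb E\frac m{J+1}\le\frac m{m+1}\cdot\frac{\binom{n+1}k}{\binom n{k-1}}\le\frac{n+1}k.\tag{3}$$

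Finally, fix $j\in A$ and let $j'$ be uniform on $A\setminus R$. By Cauchy–Schwarz, (1) and (2),

$$\mathbb P(q\ge1,\ |D_{jj'}|>y)=\frac1m\sum_{i\in A}\mathbb E\big[\rho\,\mathbf 1\{|D_{ji}|>y\}\big]\lesssim e^{-y^2/4}.\tag{4}$$

### A.3. Fluctuations of a Monotone Reward

Define $\sigma\ge0$ by $\sigma^2=\frac1{2q^2}\sum_{i,j\in A}D_{ij}^2$, with $\sigma=0$ when $q=0$.

**Lemma 6** *If $A$ is $\epsilon$-narrow, then $\mathbb E\sigma\lesssim\nu$.*

**Proof** Let $A_0$ consist of the arms that remain after the deletion in the definition of narrowness. If $|A_0|\le2h$, let $E=A_0$ and let $\mathcal G$ be the sure event. Otherwise let $E$ consist of the $h$ best and the $h$ worst arms of $A_0$, and let $\mathcal G$ be the event that neither group is contained in $R$. Any $h$ given arms all lie in $R$ with probability at most $2^{-h}$, so $\mathbb P(\mathcal G^c)\le2^{1-h}\le k^{-8}$.

On $\mathcal G$, the best and worst arms of $A_0\setminus R$ lie in $E$ whenever this set is nonempty. Monotonicity then gives $|D_{ij}|\le\Gamma:=\sum_{a,b\in E}|D_{ab}|$ for all $i,j\in A_0$. At most $q^2$ terms in the definition of $\sigma^2$ are nonzero. Thus $\sigma\le\Gamma+V$, where

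$$V^2=\frac1{m^2}\sum_{i,j\in A}\rho^2D_{ij}^2\big(\mathbf 1_{\mathcal G^c}+\mathbf 1\{\{i,j\}\not\subseteq A_0\}\big).$$

By (1), $\mathbb E\Gamma\le64h^2\epsilon$. By (1), (2) and Cauchy–Schwarz, $\mathbb E[\rho^4D_{ij}^4]\lesssim1$. At most $2m^2/k^4$ ordered pairs are not contained in $A_0$. Another application of Cauchy–Schwarz gives $\mathbb EV^2\lesssim\mathbb P(\mathcal G^c)^{1/2}+k^{-4}\lesssim k^{-4}$. Hence $\mathbb EV\lesssim k^{-2}$. ∎

The next proof uses a classical truncation argument for martingales; see [5].

**Lemma 7** *Let $A$ be $\epsilon$-narrow, let $s\ge1$ be an integer, and put $t=\min\{s,J+1\}$. Let $\mathcal D\subseteq\{q\ge1\}$ be an event determined by $R\setminus A$. Suppose that on $\mathcal D$, conditionally on $B_t$, each of two random sets $S',S''$ has the law of the set played by a probe at level $t$. Then for all $y>0$,*

$$\mathbb P\big(\mathcal D,\ |F(S')-F(S'')|>y\big)\lesssim\sqrt s\,\nu/y.$$

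**Proof** Condition on a value of $R\setminus A$ for which $\mathcal D$ holds. This fixes $J$, $q$ and $t$. Let $B_0=R+j'$, with $j'$ uniform on $A\setminus R$. Then $B_{J+1},\dots,B_1,B_0$ is a Markov chain that adds a uniform member of the current pool at each step. As $u$ decreases,

$$M_u=\mathbb E[F(B_0)\mid B_u]\quad\text{and}\quad G_u=\mathbb E[\sigma\mid B_u]\ \ (u\ge1)$$

are martingales. We set $M_0=F(B_0)$.

Fix $B_u$ with $u\ge1$, and put $p=|P_u|=q+u-1$. Let $f(i)$ be the value of $M_{u-1}$ if the next arm is $i$. It is the average of $F(B_u\cup T)$ over the $\binom{p-1}{u-1}$ sets $T\subseteq P_u$ of size $u$ that contain $i$. Sets containing both $i$ and $j$ cancel in $f(i)-f(j)$. Also, $R\setminus B_u$ is a uniform $(u-1)$-subset of $P_u$. Hence

$$f(i)-f(j)=\frac{\binom p{u-1}}{\binom{p-1}{u-1}}\,\mathbb E[D_{ij}\mid B_u]=\frac pq\,\mathbb E[D_{ij}\mid B_u].$$

Jensen's inequality for the Euclidean norm now gives

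$$\operatorname{Var}(M_{u-1}\mid B_u)=\frac1{2p^2}\sum_{i,j\in P_u}(f(i)-f(j))^2=\frac1{2q^2}\sum_{i,j\in A}\mathbb E[D_{ij}\mid B_u]^2\le G_u^2 .$$

For $\alpha>0$ let $M'=\sum_{u=1}^t\mathbf 1\{G_u\le\alpha\}(M_{u-1}-M_u)$. Its summands are martingale differences, so $\mathbb E(M')^2\le\sum_{u=1}^t\alpha\,\mathbb EG_u\le s\alpha\,\mathbb E\sigma$. By Doob's maximal inequality, $M'\ne M_0-M_t$ with probability at most $\mathbb E\sigma/\alpha$. Taking $\alpha=y/\sqrt s$ and using Chebyshev's inequality,

$$\mathbb P(|F(B_0)-M_t|>y)\le2\sqrt s\,\mathbb E\sigma/y.$$

Given $B_t$, both $S'$ and $S''$ have the law of $B_0$. Apply this bound to each of them with $y/2$. Then average over $R\setminus A$ and use Lemma 6. ∎

### A.4. Proof of Theorem 2

**Lemma 8** *Let $X=\mathrm{Sweep}(t,\psi)$, where $t\le J+1$ is determined by $R\setminus A$, and $\psi$ is determined by the bases and chain rewards at levels at least $t$. Then for $i\in A$,*

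$$\mathbb EX_i=\frac1m\sum_{j\in A\setminus\{i\}}\mathbb E\Big[\mathbf 1\{i,j\notin R\}\big(\psi(r(R+i))-\psi(r(R+j))\big)\Big],\tag{5}$$

$$\mathbb EX_i^2\le6\max_{j\in A}\mathbb E\big[\mathbf 1\{j\notin R\}\,\psi(r(R+j))^2\big].\tag{6}$$

*The rewards on the right are fresh draws, used only in the analysis.*

**Proof** The event $q=0$ contributes zero to both sides. Otherwise, condition on the bases and chain rewards at levels at least $t$, and write $\mathbb E'$ for the conditional expectation. The probes use fresh subsets, so $R\setminus B_t$ is still a uniform $(t-1)$-subset of $P_t$. Put $p=|P_t|$. Since $\binom pt/\binom p{t-1}=q/t$, for distinct $i,j\in P_t$ and any set function $\Phi$,

$$\frac qt\,\mathbb E'\big[\mathbf 1\{i\in T,\ j\notin T\}\Phi(B_t\cup T)\big]=\mathbb E'\big[\mathbf 1\{i,j\notin R\}\Phi(R+i)\big].\tag{7}$$

Take $\Phi(S)$ to be the mean of $\psi(r(S))$, subtract the same identity with $i$ and $j$ exchanged, and sum over $j$. Arms of $A\setminus P_t$ lie in $R$ and contribute nothing. This proves the conditional version of (5).

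Now let

$$W=\frac1m\sum_{j\in A\setminus\{i\}}\mathbb E'\Big[\mathbf 1\{i,j\notin R\}\big(\psi(r(R+i))^2+\psi(r(R+j))^2\big)\Big].$$

Jensen's inequality gives $(\mathbb E'Z_i)^2\le2W$. Apply Cauchy–Schwarz to the sum defining $Z_i$, and then (7) with $\Phi(S)$ the mean of $\psi(r(S))^2$. This gives $\mathbb E'Z_i^2\le\frac{qp}{mt}W\le\frac mtW$. The sweep averages at least $m/t$ conditionally independent copies of $Z_i$, so $\mathbb E'X_i^2\le3W$. Taking expectations proves (6). ∎

**Proof of Theorem 2** The play limit is enforced by the algorithm. Suppose that $A$ is $\epsilon$-narrow, and first consider a run without this limit.

*Unbiasedness.* A correction trial that returns zero without sweeping is equivalent to a sweep with $\psi=0$. Also, $\psi_\ell=0$ when there is no move at $\ell$. The parts telescope:

$$\psi_0(y)+\psi_1(y)+\dots+\psi_L(y)+\psi_*(y)=y-c_L.$$

All trials use chains with the same law, so we may add (5) over the groups. The baseline $c_L$ cancels in each difference. By (1), the sum is $\frac1m\sum_j\mathbb ED_{ij}=\beta\theta_i^A$. Hence the run is unbiased.

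*Coarse trials.* Let $S'$ be the set whose reward is $Y_0$. Let $S''=R+j'$, with $j'$ uniform on $A\setminus R$. For $j\in A\setminus R$,

$$|\psi_0(r(R+j))|\le|\eta|+|\eta'|+|D_{jj'}|+\min\{h^2,|F(S')-F(S'')|\},$$

where $\eta,\eta'$ are the noises in $r(R+j)$ and $Y_0$. The first three terms have bounded second moments by Assumption 2 and (4). By Lemma 7 with $s=k$, the second moment of the last term is $\lesssim\int_0^{h^2}y\cdot(\sqrt k\,\nu/y)\,dy$. Thus (6) gives

$$\mathbb EX_i^2\lesssim1+h^2\sqrt k\,\nu.$$

By (3), a coarse trial uses $O(n/k)$ plays in expectation.

*Correction trials.* The baseline rule ensures $|Y_\ell-c_\ell|\le\ell h$ for every $\ell$. A move at $\ell$ therefore forces $|Y_\ell-Y_{\ell-1}|>h$.

Fix $t$ and let $\mathcal D=\{q\ge1,\ t\le J\}$. On $\mathcal D$ we have $t=t_\ell$ for some $\ell\ge1$, and $t_{\ell-1}=\min\{2t,J+1\}$. Given $B_{t_{\ell-1}}$, each of the two sets that produce $Y_{\ell-1}$ and $Y_\ell$ is a uniform completion of this base from its pool. Lemma 7 with $s=2t$, together with the noise tails, bounds the probability of a move by

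$$O(\sqrt t\,\nu/h)+4e^{-h^2/32}\lesssim\sqrt t\,\nu/h.$$

The last step uses $\nu\ge k^{-2}\ge2^{-h/4}$. Since $|\psi_\ell|\le2h^2$, (6) gives

$$\mathbb EX_i^2\lesssim h^3\sqrt t\,\nu.$$

A correction trial uses $O(h+n\nu/(h\sqrt t))$ plays in expectation.

*Tail trials.* Since $|Y_L-c_L|\le h^2-h$, we have $|\psi_*(y)|\le(|y-Y_L|-h)_+$. The reward $Y_L$ comes from $R+j'$ with $j'$ uniform on $A\setminus R$. Hence

$$|\psi_*(r(R+j))|\le(|D_{jj'}|+|\eta|+|\eta'|-h)_+ ,$$

where $\eta,\eta'$ are the two noises. By (4) and (6), $\mathbb EX_i^2\lesssim e^{-c'h^2}\lesssim1/k$ for an absolute $c'>0$. A tail trial uses $O(n)$ plays.

*Total.* There are fewer than $h$ correction groups. With the numbers of trials in Algorithm 3, each coordinate of the run has variance $O(\epsilon^2/C)$. This is at most $\epsilon^2/8$ for large $C$. Summing over the groups, the expected number of plays is

$$\lesssim\frac{n(1+h^2\sqrt k\,\nu)}{k\epsilon^2}+\frac{h^5\sqrt k\,\nu+h^4n\nu^2}{\epsilon^2}+n\ \lesssim\ \frac n{k\epsilon^2}+\frac{h^{10}n\nu^2}{\epsilon^2}\ \lesssim\ \frac n{k\epsilon^2}+nh^{14}.$$

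The second step uses $x\le1+x^2$ for $x=h^2\sqrt k\,\nu$ and $x=h^5\sqrt k\,\nu$. The third uses $\nu^2\le2h^4\epsilon^2+2k^{-4}$ and $h^{10}\lesssim k^3$.

For large $C'$, Markov's inequality shows that a run is aborted with probability at most $1/8$. Together with Chebyshev's inequality, each coordinate of a run is within $\epsilon$ of its target with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $\gamma$.

*Bounded rewards.* If $F$ takes values in $[0,1]$, use a single group of $\lceil C/\epsilon^2\rceil$ trials. Each skips the chain probes and returns Sweep$(t_0,\psi)$ with $\psi(y)=y$. By Lemma 8 and (3), a trial has mean $\beta\theta_i^A$, second moment $O(1)$ and expected cost $O(n/k)$. The same argument applies with play limit $C'n/(k\epsilon^2)$. ∎

### A.5. Proof of Theorem 3

**Proof of the correctness** We maintain two invariants at the start of phase $\tau$:

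- All previous accept and reject decisions are correct.
- If $|A|>d$, then $A$ is $\epsilon_\tau$-narrow.

They hold for $\tau=1$, because all scores lie in an interval of length $3\le16\epsilon_1$. Condition on a history for which they hold at phase $\tau$. Let $x$ and $y$ be the $k'$-th and $(k'+1)$-th largest values of $\theta_i^A$ over $i\in A$.

Call an arm *faulty* if some estimate computed for it in this phase has error above $\epsilon$. Each arm is faulty with probability at most $\gamma+\sum_j\gamma2^{-j}\le3\gamma$. By a union bound and Markov's inequality, the following hold except with probability $3(k+1)\gamma+48k^5\gamma$:

(i) None of the best $k'+1$ arms of $A$ is faulty.

(ii) Fewer than $m/(16k^5)$ arms are faulty.

Call $i\in A\setminus S^*$ *inflated* if its current estimate exceeds $y+\epsilon$. Let $I_j$ count the inflated arms before round $j$ of step 3. Inflated arms are faulty, so (ii) gives $I_0<b_0/k$.

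Suppose $I_j<b_j/k$ and $b_j\ge k$. At most $k+I_j\le2b_j$ estimates exceed $y+\epsilon$, so every inflated arm is rechecked. Each stays inflated with conditional probability at most $\gamma2^{-j}$. No other arm becomes inflated, because estimates only decrease. By Markov's inequality, $I_{j+1}<b_{j+1}/k$ except with probability $2\gamma2^{-j}$. Step 3 ends with $b_j<k$, and then $I_j<1$. Thus, except with additional probability $4\gamma$:

(iii) No arm is inflated after step 3.

Assume (i) to (iii). The best $k'$ arms have final estimates at least $x-\epsilon$, and only the best $k'-1$ can exceed $x+\epsilon$. Hence $|\hat x-x|\le\epsilon$. Likewise, the best $k'+1$ arms have estimates at least $y-\epsilon$, and only the best $k'$ can exceed $y+\epsilon$. Hence $|\hat y-y|\le\epsilon$.

An accepted arm has estimate above $y+\epsilon$, so it lies in $S^*$ by (iii). A rejected arm has estimate below $x-\epsilon$, so it lies outside $S^*$ by (i). This proves the first invariant.

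Next let $i\in A$ be non-faulty with $\Delta_i>4\epsilon$. If $i\in S^*$, then $\theta_i^A-y\ge\Delta_i$. So $\hat\theta_i>y+3\epsilon\ge\hat y+2\epsilon$, and $i$ is accepted. Symmetrically, $i$ is rejected if $i\notin S^*$. Therefore

$$\text{every arm surviving phase }\tau\text{ is faulty in that phase or has }\Delta_i\le4\epsilon_\tau.\tag{8}$$

Arms with $\Delta_i\le4\epsilon_\tau$ have scores within $4\epsilon_\tau$ of $\theta_{a_k}$, hence in an interval of length $16\epsilon_{\tau+1}$. If $m'>d$ arms survive, the number of faulty ones is less than $n/k^5\le m'/k^4$. This proves the second invariant.

The total failure probability is at most $\sum_\tau58k^5\gamma_\tau<\delta$.

**Proof of the sample complexity** Work on the event that no phase fails. Let $m_\tau$ be the size of $A$ in phase $\tau$, with $m_\tau=0$ after termination. Put $\lambda_\tau=\log(1/\gamma_\tau)$, so that $\lambda_{\tau+1}\le2\lambda_\tau$.

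Step 3 costs $\lesssim\sum_jb_j4^\tau(\lambda_\tau+j)\lesssim(m_\tau/k)4^\tau\lambda_\tau$ plays, and $m_\tau/k\le\min\{m_\tau,d\}$. By Theorem 2, the cost of phase $\tau$ is therefore

$$\lesssim\lambda_\tau\min\big\{m_\tau4^\tau,\ \ \min\{m_\tau,d\}4^\tau+nh^{14}\mathbf 1\{m_\tau>d\}\big\}.\tag{9}$$

Fix $s\in\{d,n\}$. Let $w_\tau=\min\{m_\tau,s\}4^\tau\lambda_\tau$ and $n_\tau=|\{i\le s:\Delta_{(i)}\le4\epsilon_\tau\}|$. By (8) and (ii),

$$\min\{m_{\tau+1},s\}\le n_\tau+\frac{m_\tau}{16k}\le n_\tau+\frac{\min\{m_\tau,s\}}{16}.$$

Hence $w_{\tau+1}\le8n_\tau4^\tau\lambda_\tau+w_\tau/2$. Summing this recursion gives

$$\sum_\tau w_\tau\le2w_1+16\sum_{i\le s}\ \sum_{\tau:\,2^\tau\le4/\Delta_{(i)}}4^\tau\lambda_\tau\lesssim\mathcal C_s,$$

where $w_1\lesssim\mathcal C_s$ because all gaps are at most $3$. In particular, the algorithm terminates. Taking $s=n$ gives the bound $O(\mathcal C_n)$.

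Taking $s=d$ accounts for the second expression in (9), apart from the term $nh^{14}$. That term is at most $d4^\tau$ once $4^\tau\ge kh^{14}$. There are $O(h)$ earlier phases, each with $\lambda_\tau\lesssim h\log(2/\delta)$. Together they add $O(nh^{16}\log(2/\delta))$ plays. For $F$ with values in $[0,1]$, the term is absent. ∎

### A.6. Proof of Theorem 4

We use the standard change of measure [13]. Run an algorithm for at most $N$ plays on instances $F$ and $F'$ with standard Gaussian noise. The divergence between the two transcript laws is $\mathrm{KL}=\frac12\mathbb E_F\sum_t(F(S_t)-F'(S_t))^2$. By data processing, any event $\mathcal E$ of the transcript with $\mathbb P_F(\mathcal E)\ge1/2$ satisfies

$$2\,\mathrm{KL}\ge\log\frac1{4\,\mathbb P_{F'}(\mathcal E)}.\tag{10}$$

In each part we suppose that a $\delta$-correct algorithm stops within $N$ plays with probability at least $3/4$ on the candidate hard instances, and we bound $N$ from below. On such an instance, it stops within $N$ plays with the correct answer with probability at least $1/2$.

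**Part (a).** Let $u=\lceil n/(2k)\rceil$. Let $U^-=\{k+1,\dots,k+u\}$, and let $U^+$ consist of the last $\min\{u,k\}$ arms of $[k]$. These sets contain the smallest gaps on their respective sides, and $d\le2u$. So one of them, call it $U$, satisfies

$$\sum_{j\in U}g_j^{-2}\ge\frac14\sum_{i\le d}g_{(i)}^{-2}.\tag{11}$$

Suppose first that $U=U^-$. Put $x_i=z_i-z_k$, $\xi=1/n$ and $b(S)=\min(\{0\}\cup\{x_i:i\in S\cap U\})$. Define

$$F(S)=\sum_{i\in S\setminus U}x_i+\xi\sum_{i\in S\cap U}x_i+(1-\xi)\,b(S).$$

The formula makes sense for sets of any size. Adding $i\notin U$ to a set $R$ changes its value by $x_i$. Adding $i\in U$ changes it by $\xi x_i+(1-\xi)\min\{0,x_i-b(R)\}$. This quantity is strictly increasing in $x_i$, lies in $[x_i,0)$, and equals $x_i$ when $R\cap U=\emptyset$. Hence $F$ is strictly monotone for the order $1,\dots,n$, and swaps change it by less than $1$.

For $i\le k<j$, the difference $F(R+i)-F(R+j)$ lies in $(0,z_i-z_j]$. It equals $z_i-z_j$ unless $j\in U$ and $R$ meets $U$. For $j\in U$, a random context meets $U$ with probability at most $(u-1)(k-1)/(n-2)\le1/2$, and with probability zero if $k=1$. Thus $g_i/2\le\Delta_i\le g_i$ for all $i$.

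For $j\in U$, obtain $F^j$ by removing $j$ from $U$ and replacing $x_j$ by a small $\zeta>0$. The same reasoning shows that $F^j$ is standard, and its top set contains $j$. As $\zeta\downarrow0$, the limit of $|F^j(S)-F(S)|$ is at most $g_j$ if $j$ is the worst member of $S\cap U$, and at most $\xi g_j$ otherwise.

Let $N_j$ count those of the first $N$ plays in which $j$ is the worst member of $S\cap U$. Apply (10) to the event that the algorithm stops within $N$ plays and outputs $[k]$, and let $\zeta\downarrow0$. This gives

$$\mathbb E_FN_j+N/n^2\ge g_j^{-2}\log\frac1{4\delta}.$$

Each play counts toward at most one $N_j$. Summing over $j\in U$ and using (11) yields $N\ge\frac18\sum_{i\le d}g_{(i)}^{-2}\log\frac1{4\delta}$.

If $U=U^+$, put $x_i=z_i-z_{k+1}$, replace the minimum by a maximum and "worst" by "best", and set $x_j=-\zeta$ in the alternative. The same argument applies with the two sides exchanged.

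**Part (b).** We adapt the construction of Kalyanakrishnan et al. [12]. For $I\subseteq[n-1]$ with $|I|\in\{k-1,k\}$, let

$$F_I(S)=2g|S\cap I|+g\mathbf 1\{n\in S\}+\zeta\sum_{i\in S}i.$$

For small $\zeta>0$, these instances are standard and have all gaps in $[g/2,3g]$. The top set is $I+n$ when $|I|=k-1$, and it is $I$ when $|I|=k$.

For $|I|=k-1$, let $\mathcal E_I$ be the event that the algorithm stops within $N$ plays and outputs $I+n$. Let $N_j$ count those of the first $N$ plays that contain $j$. For $j\in[n-1]\setminus I$, (10) gives

$$\mathbb P_{I+j}(\mathcal E_I)\ge\tfrac14\exp(-4g^2\,\mathbb E_IN_j).$$

There are $n-k\ge n/2$ such $j$, and $\sum_jN_j\le kN$. By Jensen's inequality, the average of the left side over all pairs $(I,j)$ is at least $\frac14\exp(-8g^2kN/n)$.

For a fixed $k$-set $K\subseteq[n-1]$, the $k$ events $\mathcal E_{K\setminus\{j\}}$ with $j\in K$ are disjoint, and each is an error under $F_K$. So the same average is at most $\delta/k$. Hence $N\ge\frac n{8kg^2}\log\frac k{4\delta}$.

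**Part (c).** We reduce from communication complexity, as in [3]. Suppose two players hold $x,y\in\{0,1\}^M$, with the promise that $x_i=y_i=1$ for at most one $i$. Any public-coin protocol that decides whether such an $i$ exists, with error at most $1/3$, exchanges $\Omega(M)$ bits [14].

Take $M=n-k$ and let $F$ be a sum of arm weights. Arm $i\le M$ has weight $(x_i+y_i)/3$, arm $M+1$ has weight $1/2$, and the other $k-1$ arms have weight $5/6$. Add a tiny public perturbation to break ties. The instance is standard, and all gaps are at least $1/7$. Arm $M+1$ is in the top set exactly when no common index exists.

The players simulate the algorithm, drawing its randomness and the Gaussian noise from public coins. For each play $S$, they exchange their sums over $S\cap[M]$, at a cost of $2\lceil\log_2(k+1)\rceil$ bits. Stopping after $N$ plays gives error at most $1/4+\delta<1/3$. Therefore $N\log(2k)\gtrsim M\ge n/2$. ∎
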